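\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\ct}{\check\tau}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\newcommand{\one}{\mathbf 1}

\title{The observation frequency needed for robust efficiency in a
semi-Markov regression whose jump sizes depend on the jump times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
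\maketitle

\begin{abstract}
A periodic function from a Sobolev ball of order $k$ is observed during $n$
periods, $p$ times per period, in a sum of Brownian, L\'evy and semi-Markov
noises. Barbu, Beltaief and Pergamenshchikov obtained the Pinsker constant for
the robust risk when $p\ge n^{5/6}$ and the jump sizes are independent of the
jump times. We remove the independence. We assume that $p/\sqrt n\to\infty$,
that the waiting times have a fixed exponentially bounded density with mean
$\ct$, and that the noise level has a fixed bound $\varsigma^*$. Then the
Pinsker constant is attainable if and only if $D_n=np^{-(2k+1)/(2k)}\to0$. If
$D_n\to\infty$, the robust minimax risk is equivalent to
$\varsigma^*/(\ct^2p\ln D_n)$. The lower bounds hold even for i.i.d.\ symmetric
jump sizes. So at $p=\lceil n^{5/6}\rceil$ the Pinsker constant survives for
$k=1,2$, while for $k\ge3$ no estimator has the classical rate. To attain the
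Pinsker constant for all $k$ at once, the exponent $5/6$ must be raised exactly
to $1$, even if the noise is centred and its covariance is dominated by that of
white noise.
\end{abstract}

\section{Introduction}

We study the continuous time regression model
\begin{equation}\label{model}
\dd y_t=S(t)\,\dd t+\dd\xi_t,\qquad 0\le t\le n,
\end{equation}
in which the $1$-periodic function $S$ has to be recovered from the values
\begin{equation}\label{obs}
(y_{t_j})_{0\le j\le np},\qquad t_j=j/p,\qquad y_0=0 .
\end{equation}
The noise $\xi$ has a Brownian part, a L\'evy part and a semi-Markov part. The
last one makes jumps $Y_1,Y_2,\dots$ at the epochs of a renewal process. The
law $Q$ of the noise is only known to lie in a family $\cQ_n$, and an estimator
$\wh S$ is judged by its quadratic and robust risks
\[
\cR_Q(\wh S,S)=\E_{Q,S}\|\wh S-S\|^2,\qquad
\cR_n^*(\wh S,S)=\sup_{Q\in\cQ_n}\cR_Q(\wh S,S),
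\]
where $\|\cdot\|$ is the norm of $\mathbf L_2[0,1]$.

For white noise, the exact asymptotics of the minimax risk over Sobolev balls
is due to Pinsker \cite{Pi}. Robust efficient estimation from the discrete data
\eqref{obs} was developed by Konev and Pergamenshchikov \cite{KP}. Barbu,
Beltaief and Pergamenshchikov introduced the semi-Markov noise in \cite{BBP1}.
In \cite{BBP} they obtained the Pinsker constant from discrete data, adaptively
for every smoothness $k$, under the condition $p\ge n^{5/6}$. The same exponent
appears in later work on semimartingale noises \cite{PPP}.

In \cite{BBP} the jump sizes may depend on one another, but they must be
independent of the renewal process. A general semi-Markov process has no such
property, since its states and sojourn times are coupled. Our goal is to find
how far the results of \cite{BBP} extend without this assumption, for arbitrary
estimators. The question is specific to discrete data. In a continuous record
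every jump is seen, whereas in \eqref{obs} a jump of order $p^{-1/2}$ is hidden
in the Brownian increment.

Under the conditions of Section~\ref{sec:cond} (a fixed exponentially bounded
waiting time density with mean $\ct$, a fixed noise bound $\varsigma^*$, and
$p/\sqrt n\to\infty$) the answer is governed by
\begin{equation}\label{Dn}
D_n=n\,p^{-(2k+1)/(2k)} .
\end{equation}
The Pinsker constant can be attained if and only if $D_n\to0$. When
$D_n\to\infty$, the minimax risk is $(1+o(1))\varsigma^*/(\ct^2p\ln D_n)$,
whatever the radius of the ball. The upper bounds allow any dependence between
the sizes and the times. In the lower bounds the sizes are i.i.d.\ and so are
the waiting times, so that their coupling alone is responsible. The least
favourable coupling gives the noise a small periodic mean. If one forbids this
and also bounds the covariance by that of white noise, the Pinsker constant is
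restored for each known ball. We show that adaptation to all $k$ still requires
$p\ge n^{1-o(1)}$.

The closest results that we know concern a Gaussian location parameter under
mean-shift contamination \cite{JC,CJ,KG,DIKL}. When $s$ out of $N$ observations
are shifted and $\sqrt N<s\le N/4$, Kotekal and Gao \cite{KG} show that the
minimax squared error is $(s/N)^2/\ln(es^2/N)$ up to constant factors. We take
two ideas from \cite{JC,CJ,KG}: using the empirical characteristic function at
a high frequency, and matching characteristic functions on an interval for the
lower bound. Here the parameter is a function, the constant is exact, and the
contaminated observations are dependent, being selected by a hidden renewal
process. The constant comes from the interpolation formula behind Bernstein's
inequality \cite[Ch.~11]{Bo}. To treat the dependence, we prove that the L\'evy
part can conceal the memory of the renewal process in total variation. That
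proof is a point process version of the Charlier--Parseval method, for which
see \cite{ZH}. Hold-out selection, Assouad's argument \cite{Ts} and the van
Trees inequality \cite{GL} are used in the standard way.

Section~\ref{sec:cond} lists the conditions and Section~\ref{sec:sel} defines
the estimators. The results are stated in Section~\ref{sec:main}. The least
favourable noises are constructed and studied in Section~\ref{sec:prop}.
Section~\ref{sec:proofs} contains the proofs of the theorems, and the Appendix
collects auxiliary facts.

\section{Main conditions}\label{sec:cond}

As in \cite{BBP}, the noise is
\begin{equation}\label{noise}
\xi_t=\varrho_1w_t+\varrho_2L_t+\varrho_3z_t,\qquad
z_t=\sum_{i=1}^{N_t}Y_i,\qquad N_t=\sum_{i\ge1}\one_{\{T_i\le t\}} .
\end{equation}
Here $w$ is a standard Brownian motion, and $L$ is a centred pure jump L\'evy
process whose L\'evy measure satisfies $\Pi(x^2)=1$ and $\Pi(x^8)<\infty$.
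Further, $T_0=0$ and $T_i=\tau_1+\dots+\tau_i$, where the $\tau_i$ are positive
and i.i.d.\ with density $g$ and mean $\ct$. The three objects $w$, $L$ and
$(N,Y)$ are independent. The coefficients satisfy
\begin{equation}\label{sigma}
\sigma_Q=\varrho_1^2+\varrho_2^2+\varrho_3^2/\ct\le\varsigma^*,
\end{equation}
and we put $\upsilon_n=n/\varsigma^*$. The density $g$ and the number
$\varsigma^*>0$ do not depend on $n$. We use two conditions.

\medskip
$\mathbf A_1)$ \emph{There is $C>0$ such that $g(x)\le Ce^{-x/C}$ for all $x>0$.}

\smallskip
$\mathbf A_2)$ \emph{The integer frequency $p=p_n$ satisfies $p/\sqrt n\to\infty$.}

\begin{remark}
Both conditions follow from those of \cite{BBP}. Conditions $\mathbf H_3)$ and
$\mathbf H_4)$ of that paper imply that, for small $t>0$, the function
$e^{tx}g(x)$ and its Fourier transform are integrable. This function is then
bounded almost everywhere.
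\end{remark}

We consider three families of laws of the process \eqref{noise}--\eqref{sigma}.
\begin{itemize}
\item In $\cQ_n^{\max}$ the only further requirement is
$\E Y_iY_j=\one_{\{i=j\}}$. The dependence between $Y$ and $N$ is arbitrary.
\item In $\cQ_n^{\min}\subset\cQ_n^{\max}$ the $Y_i$ are i.i.d., symmetric and
have all moments, and the states $(T_i\bmod1,\,Y_i)$ together with the epochs
$T_i$ form a homogeneous Markov renewal process.
\item In $\cQ_n^{c}\subset\cQ_n^{\max}$ the $Y_i$ are i.i.d., symmetric and
have all moments, and for every $f\in\mathbf L_2[0,n]$
\begin{equation}\label{white}
\E\int_0^nf\,\dd\xi=0,\qquad
\E\Big(\int_0^nf\,\dd\xi\Big)^2\le\varsigma^*\int_0^nf^2\,\dd t .
\end{equation}
\end{itemize}
If one keeps the moment condition $\mathbf C_*)$ of \cite{BBP} on the sizes and
deletes the independence of $Y$ and $N$, the resulting family lies between
$\cQ_n^{\min}$ and $\cQ_n^{\max}$.

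For an integer $k\ge1$ and $r>0$, the Sobolev ball $W_r^k$ consists of the $k$
times continuously differentiable $1$-periodic functions with
$\sum_{j=0}^k\|S^{(j)}\|^2\le r$. Its Pinsker constant is
\[
r_k^*=\big((2k+1)r\big)^{1/(2k+1)}\Big(\frac k{(k+1)\pi}\Big)^{2k/(2k+1)} .
\]
We write $\theta_l(f)=\int_0^1f(x)e^{-2\pi\ii lx}\dd x$ for $l\in\mathbb Z$.
The intervals $(t_{j-1},t_j]$ are called cells. The average of $f$ over the
$j$th cell is $\ov f_j$, and $\ov f$ is the step function with these values.

\section{Model selection}\label{sec:sel}

The procedure passes the normalised increments
$X_j=\sqrt{p/\varsigma^*}\,(y_{t_j}-y_{t_{j-1}})$ through a sine wave before
smoothing them. The frequency $u=u_n$ of this wave satisfies
\begin{equation}\label{urange}
u\ge 1/\ln n,\qquad u^2\le(\ln n)/2 .
\end{equation}
Divide $(0,n]$ into three consecutive blocks, numbered $0,1,2$, of lengths
$n_0=[n/\ln n]$, $n_1=n-2n_0$ and $n_2=n_0$. Let $\wh\psi$ be the average of
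$e^{\ii uX_j}$ over the cells of block $0$, and set
\[
U_j=\frac{\sqrt{\varsigma^*p}}u\,\operatorname{Im}\frac{e^{\ii uX_j}}{\wh\psi}
\qquad(U_j=0\ \text{if }\wh\psi=0).
\]
For $s=1,2$ let $F_s$ be the step function on $(0,1]$ whose value on the $j$th
cell is the average of the $n_s$ variables $U_{j'}$ of block $s$ with
$j'\equiv j\pmod p$. We use the Pinsker filters
\[
\Lambda_\alpha f(x)=\sum_{l\ne0}\big(1-(|l|/\omega)^\beta\big)_+\,
\theta_l(f)\,e^{2\pi\ii lx},\qquad\alpha=(\beta,\omega)\in\mathcal A .
\]
In the grid $\mathcal A$, the index $\beta$ runs over $1,\dots,[\ln n]$ and
$\omega$ runs over the powers of $1+1/\ln n$ in $[1,n^{2/5}]$. Thus
$\#\mathcal A=O(\ln^3n)$.

Let $\wh S_\alpha$ be the projection of $y_n/n+\Lambda_\alpha F_1$ onto the
ball $\{\|f\|\le n\}$. The model selection procedure is
\begin{equation}\label{proc}
\wh S_*=\wh S_{\wh\alpha},\qquad
\wh\alpha\in\operatorname*{argmin}_{\alpha\in\mathcal A}\|\Lambda_\alpha F_1-F_2\| .
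\end{equation}
For given $u$ it uses neither $k$ nor $r$ nor $g$.

\section{Main results}\label{sec:main}

\subsection{Upper bounds}

Put
\[
v=\frac{e^{u^2}-1}{u^2},\qquad
\mathbf r_n=r_k^*\Big(\frac v{\upsilon_n}\Big)^{2k/(2k+1)},\qquad
\mathbf b_n=\frac{\sqrt{\varsigma^*}}{\ct\,u\sqrt p}.
\]

\begin{theorem}\label{th:up}
Assume $\mathbf A_1)$, $\mathbf A_2)$ and \eqref{urange}, and fix $k$ and $r$.
There is a non-random sequence $\alpha_0=\alpha_0(n)\in\mathcal A$ such that,
uniformly in $S\in W_r^k$ and $Q\in\cQ_n^{\max}$,
\[
\cR_Q(\wh S_{\alpha_0},S)\le(1+o(1))\big(\sqrt{\mathbf r_n}+\mathbf b_n\big)^2,
\qquad
\cR_Q(\wh S_*,S)\le(1+o(1))\big(\sqrt{\mathbf r_n}+3\mathbf b_n\big)^2 .
\]
\end{theorem}

\subsection{Robust minimax risk}

Let $\mathbf R_n=\inf_{\wh S}\sup_{S\in W_r^k}\cR_n^*(\wh S,S)$, where the
infimum is over all estimators based on \eqref{obs}. These estimators may use
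$g$, $\varsigma^*$, $k$ and $r$. Recall $D_n$ from \eqref{Dn}.

\begin{theorem}\label{th:main}
Assume $\mathbf A_1)$ and $\mathbf A_2)$, and let
$\cQ_n^{\min}\subset\cQ_n\subset\cQ_n^{\max}$.
\begin{enumerate}
\item[(i)] If $D_n\to0$, then $\upsilon_n^{2k/(2k+1)}\mathbf R_n\to r_k^*$.
\item[(ii)] If $\liminf D_n>0$, then
$\liminf\upsilon_n^{2k/(2k+1)}\mathbf R_n>r_k^*$. If $D_n$ is bounded, then so
is $\upsilon_n^{2k/(2k+1)}\mathbf R_n$.
\item[(iii)] If $D_n\to\infty$, then
\[
\lim_{n\to\infty}\,(p\ln D_n)\,\mathbf R_n=\frac{\varsigma^*}{\ct^2}.
\]
\end{enumerate}
\end{theorem}

All our statements also hold along subsequences, with the same proofs. So the
condition $D_n\to0$ is necessary and sufficient for the limit in (i). For
$p=\lceil n^{5/6}\rceil$ one has $D_n\sim n^{(2k-5)/(12k)}$, which gives the
following.

\begin{corollary}
Under the conditions of Theorem~\ref{th:main}, let $p=\lceil n^{5/6}\rceil$.
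Then
\[
\mathbf R_n\sim r_k^*\,\upsilon_n^{-2k/(2k+1)}\quad\text{for }k=1,2,\qquad
\mathbf R_n\sim\frac{12k}{2k-5}\,\frac{\varsigma^*}{\ct^2\,n^{5/6}\ln n}
\quad\text{for }k\ge3 .
\]
\end{corollary}

\subsection{Adaptation under centred noise}

Under \eqref{white} no linear estimator has a larger risk than in white noise.
The dependence then becomes an obstacle to adaptation.

\begin{theorem}\label{th:adapt}
Assume $\mathbf A_1)$ and $\mathbf A_2)$, and let $\cQ_n=\cQ_n^c$. Then
$\upsilon_n^{2k/(2k+1)}\mathbf R_n\to r_k^*$ for all $k$ and $r$. Suppose in
addition that $p\ln n=o(n^{2k/(2k+1)})$. Then for every $A>0$ there is $c>0$
such that, for all large $n$ and every estimator $\wh S$,
\[
\sup_{S\in W_r^k}\cR_n^*(\wh S,S)\le A\,n^{-2k/(2k+1)}
\quad\Longrightarrow\quad
\cR_n^*(\wh S,0)\ge c\,n^{-2k/(2k+1)} .
\]
In particular, no estimator then has the minimax rate on both $W_r^k$ and
$W_r^{k+1}$.
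\end{theorem}

\begin{corollary}\label{co:one}
Assume $\mathbf A_1)$ and $\mathbf A_2)$. Let $\cQ_n=\cQ_n^c$, or let
$\cQ_n^{\min}\subset\cQ_n\subset\cQ_n^{\max}$. A sequence of estimators with
\[
\limsup_{n\to\infty}\upsilon_n^{2k/(2k+1)}\sup_{S\in W_r^k}\cR_n^*(\wh S,S)
\le r_k^*\qquad\text{for all }k\text{ and }r
\]
exists if and only if $\liminf\ln p/\ln n\ge1$. In that case one can take
\eqref{proc} with $u=1/\ln n$.
\end{corollary}

\begin{remark}
The lower bounds concern the robust risk, and the least favourable laws vary
with $n$. They have a small compound Poisson part, and their semi-Markov
coefficient satisfies $\varrho_3^2\le\varsigma^*/p$. Their $\sigma_Q$ can be
taken arbitrarily close to $\varsigma^*$, so a fixed lower bound
$\varsigma_*<\varsigma^*$ on $\sigma_Q$ would change nothing. We do not
determine the constant when $D_n$ has a finite positive limit, and we make no
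claim about the exact constant for the subfamily with $\varrho_2=0$.
\end{remark}

\section{Properties of the regression model}\label{sec:prop}

Dividing $y$ by $\sqrt{\varsigma^*}$ replaces $r$ by $r/\varsigma^*$ and
divides all risks by $\varsigma^*$. So from now on $\varsigma^*=1$. Conditions
$\mathbf A_1)$ and $\mathbf A_2)$ are in force, and $b>0$ is the constant of
Lemma~\ref{le:ren}. We fix $a\in(0,1/8)$ and put $q=1/(\ct p)$. Constants $C$
may depend on $g$, $a$, $k$ and $r$.

\subsection{Coupling i.i.d.\ sizes with the renewal process}

The construction has two inputs. The first is an odd signed measure $m$ on
$\mathbb R$ such that $\nu=|m|$ is a probability measure with all moments and
$\int\gamma^2\nu(\dd\gamma)\le1$. We write $\mathbf s=\dd m/\dd\nu\in\{-1,1\}$
and $\wh m(t)=\int e^{\ii t\gamma}m(\dd\gamma)$, and use the hat in the same
way for other measures.

The second input is a bounded $1$-periodic function $h$ with $\int_0^1h=0$.
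Let $g_l=\E e^{2\pi\ii l\tau_1}$. The periodisation of $g$ is a bounded
density, so $\sum|g_l|^2<\infty$ and $\sup_{l\ne0}|g_l|<1$. Define
\[
H(x)=h(x)+\sum_{l\ne0}\frac{|g_l|^2}{1-|g_l|^2}\,\theta_l(h)e^{2\pi\ii lx},
\qquad\wt H(x)=\E H(x+\tau_1).
\]
The functions $H-h$ and $\wt H$ are continuous, and
$\theta_l(\wt H)=g_l\theta_l(h)/(1-|g_l|^2)$ for $l\neq0$. Comparing Fourier
coefficients, we get
\begin{gather}
H(y)-\E\wt H(y-\tau_1)=h(y),\label{poisson}\\
\|H\|_\infty+\|\wt H\|_\infty\le\|h\|_\infty+C_g\sum_l|g_l|\,|\theta_l(h)|
\le C_g'\|h\|_\infty,\label{adm}
\end{gather}
with constants depending on $g$ only. We call $h$ \emph{admissible} if
$\|H\|_\infty+\|\wt H\|_\infty\le1$. In that case $|h|\le1$ by \eqref{poisson}.

Let $h$ be admissible. Given $N$, let $\gamma_1,\gamma_2,\dots$ be independent,
with $\gamma_i$ distributed according to the probability measure
\begin{equation}\label{marks}
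\nu+\big(H(T_i)-\wt H(T_{i-1})\big)\,m .
\end{equation}
Let $L'$ and $L''$ be compound Poisson processes with rate $ap$, independent
of each other and of everything else. The jump law of $L'$ is $\nu$, and that
of $L''$ is $\ell(\dd x)=\frac12e^{-|x|}\dd x$. We denote by $Q_h$ the law of
\begin{equation}\label{Qh}
\xi_t=\sqrt{1-4a}\;w_t+\frac{L'_t+L''_t}{\sqrt p}
+\frac1{\sqrt p}\sum_{i=1}^{N_t}\gamma_i .
\end{equation}

\begin{proposition}\label{pr:iid}
The variables $\gamma_i$ are i.i.d.\ with law $\nu$. If $q\le a$, then
$Q_h\in\cQ_n^{\min}$.
\end{proposition}

\begin{proof}
The variable $\tau_i$ is independent of $(T_j,\gamma_j)_{j<i}$. Given this past,
$H(T_i)-\wt H(T_{i-1})$ has mean zero, so the conditional law of $\gamma_i$ is
$\nu$. The Markov renewal property follows from \eqref{marks} and periodicity.
After normalising $L'+L''$ and $\gamma_i$ to unit variance, \eqref{Qh} has the
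form \eqref{noise} with $\varrho_1^2=1-4a$, $\varrho_2^2\le3a$ and
$\varrho_3^2\le1/p$. Hence $\sigma_Q\le1-a+q$.
\end{proof}

Consider the point process $\Xi=\{(T_i,\gamma_i):T_i\le n\}$ and the measure
$\lambda=\dd y\otimes\nu$ on $[0,n]\times\mathbb R$. Let
$\rho=\sum_{i\ge1}g^{*i}$ be the renewal density, and let
\[
\mathbf w(x,y,\gamma)=1+\big(H(y)-\wt H(x)\big)\mathbf s(\gamma)\in[0,2].
\]
By the renewal property, the $j$th factorial moment measure of $\Xi$ has, on
$\{0=y_0<y_1<\dots<y_j\}$, the $\lambda^{\otimes j}$-density
$\prod_{i=1}^jK(y_{i-1},y_i,\gamma_i)$, where
\[
K(x,y,\gamma)=g(y-x)\mathbf w(x,y,\gamma)
+\int_x^y\rho(t-x)g(y-t)\mathbf w(t,y,\gamma)\,\dd t .
\]
By \eqref{poisson},
\[
\varkappa(y,\gamma):=\frac1\ct\int_{-\infty}^yg(y-t)\mathbf w(t,y,\gamma)\,\dd t
=\frac{1+h(y)\mathbf s(\gamma)}\ct .
\]
Lemma~\ref{le:ren} therefore gives, uniformly in $m$ and in admissible $h$,
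\begin{equation}\label{KV}
K(x,y,\gamma)=\varkappa(y,\gamma)+V(x,y,\gamma),\qquad
|V(x,y,\gamma)|\le Ce^{-b(y-x)} .
\end{equation}

\subsection{Concealing the memory}

Let $\PP_S^h$ be the law of $(X_j)_{1\le j\le np}$ for the signal $S$ and the
noise $Q_h$. Let $\wt\PP_S^h$ be the product law whose $j$th factor has the
characteristic function
\begin{equation}\label{cf}
\exp\Big(\frac{\ii t\,\ov S_j}{\sqrt p}+q\,\ov h_j\,\wh m(t)\Big)\Phi(t),
\end{equation}
where
\[
\Phi(t)=\exp\Big(-\frac{(1-4a)t^2}2+a(\wh\ell(t)-1)+(a+q)(\wh\nu(t)-1)\Big).
\]

\begin{proposition}\label{pr:tv}
The total variation distance between $\PP_S^h$ and $\wt\PP_S^h$ tends to zero,
uniformly in $S$, in $m$ and in admissible $h$.
\end{proposition}

\begin{proof}
Let $\Xi'$ be the union of $\Xi$ and the Poisson process of the jumps of $L'$,
which has intensity $ap\lambda$. The observations are a function of $w$, $L''$
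and $\Xi'$. If $\Xi'$ is replaced by a Poisson process $\mathcal P$ with
intensity $(ap+\varkappa)\lambda$, their law becomes $\wt\PP_S^h$. So it
suffices to compare $\Xi'$ with $\mathcal P$.

For a measurable $f$ with values in $(-1,0]$, and with $x_i=(y_i,\gamma_i)$,
\[
\mathcal F(f):=\E\prod_{x\in\Xi}(1+f(x))
=1+\sum_{j\ge1}\int_{y_1<\dots<y_j}\prod_{i=1}^j
f(x_i)\big(\varkappa(x_i)+V(y_{i-1},x_i)\big)\lambda(\dd x_i).
\]
We multiply out the products. All series below converge absolutely, because
$\varkappa$ and $V$ are bounded and $\lambda$ is finite.

Call a point \emph{linked} if it carries the factor $V$. A \emph{chain} is a
maximal run of linked points together with its predecessor. This predecessor
is either the time origin or a point carrying $\varkappa$, which we call
\emph{initial}. The \emph{span} of a chain is the time interval between its
ends. When the chains are fixed, the remaining points carry $\varkappa$ and
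may lie anywhere outside the spans. Summing over them gives
$\exp(\int_{\rm outside}f\varkappa\,\dd\lambda)$.

After multiplication by $\exp(-\int f\varkappa\,\dd\lambda)$, this factor
becomes $\exp(-\int_{\rm spans}f\varkappa\,\dd\lambda)$. We expand the latter
as a sum over \emph{inner} points, which lie in the spans and carry the factor
$-\varkappa$. This yields
\begin{equation}\label{cluster}
e^{-\int f\varkappa\,\dd\lambda}\mathcal F(f)
=1+\sum_{j\ge1}\int_{y_1<\dots<y_j}c_j(x_1,\dots,x_j)\prod_{i=1}^jf(x_i)\lambda(\dd x_i).
\end{equation}
Here $c_j$ is a sum over at most $3^j$ labellings of the points as initial,
linked or inner. Each labelling splits the points into consecutive clusters, a
cluster being a chain with its inner points. The first cluster may be attached
to the origin, and \emph{every other cluster has at least two points}. By
\eqref{KV}, the term of a labelling is at most $C_0^je^{-b\Sigma}$ in modulus,
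where $\Sigma$ is the total length of the spans and $C_0$ depends only on $g$.

We now bound
\[
\chi^2:=\sum_{j\ge1}\int_{y_1<\dots<y_j}
\frac{c_j^2}{\prod_i(ap+\varkappa(x_i))}\,\dd\lambda^{\otimes j}.
\]
A given splitting into clusters comes from at most $2^j$ labellings. By the
Cauchy--Schwarz inequality, the integrand is therefore at most
$(6C_0^2/(ap))^j\sum e^{-2b\Sigma}$, the sum being over splittings. Put
$\epsilon=3C_0^2/(abp)$. After integration, a cluster of $j\ge1$ points attached
to the origin contributes at most $\epsilon^j$. Any other cluster, of $j\ge2$
points, contributes at most $2bn\,\epsilon^j$. The time ordering of $l$ clusters
of the second kind gives a factor $1/l!$. Hence, by $\mathbf A_2)$,
\[
1+\chi^2\le\frac1{1-\epsilon}\exp\Big(\frac{2bn\,\epsilon^2}{1-\epsilon}\Big)
\longrightarrow1 .
\]

Let $\psi_j$ be the symmetric extension of $c_j/\prod_i(ap+\varkappa(x_i))$.
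Set $\mathcal L=1+\sum_{j\ge1}I_j(\psi_j)/j!$, where $I_j$ is the multiple
Wiener--It\^o integral for $\mathcal P$. By Lemma~\ref{le:fock} and
\eqref{cluster},
\[
\E(\mathcal L-1)^2=\chi^2,\qquad
\E\Big[\mathcal L\prod_{x\in\mathcal P}(1+f(x))\Big]
=e^{ap\int f\dd\lambda}\mathcal F(f)=\E\prod_{x\in\Xi'}(1+f(x)).
\]
Thus $\mathcal L$ is the density of the law of $\Xi'$ with respect to that of
$\mathcal P$, and $\E|\mathcal L-1|\le\chi\to0$.
\end{proof}

\subsection{Jumps that imitate a drift}

\begin{proposition}\label{pr:drift}
For every sufficiently large $\Omega$ there are a measure $m$ as above and a
number $d\in[1/\Omega,2/\Omega]$ with the following properties. First,
$|\int\gamma\,m(\dd\gamma)|\le d$. Second, the densities $f_s$, $|s|\le1$, with
characteristic functions $\exp\big(sq(\wh m(t)-\ii dt)\big)\Phi(t)$ have
Kullback--Leibler divergences
\[
\mathrm{KL}(f_s,f_{s'})\le Cp^{-2}e^{-(1-6a)\Omega^2}.
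\]
\end{proposition}

By \eqref{cf}, the $j$th factor of $\wt\PP^h_S$ is $f_s$ with $s=\ov h_j$ when
\begin{equation}\label{delta}
S=-\delta h,\qquad\delta=\frac d{\ct\sqrt p}.
\end{equation}

\begin{proof}
Let $\Psi$ be the triangular wave of period $4$ with $\Psi(t)=t$ on $[-1,1]$.
Its Fourier series shows that the odd measure
\[
m_0=\frac4{\pi^2}\sum_{l\in\mathbb Z}\frac{(-1)^l}{(2l+1)^2}\,
\delta_{(2l+1)\pi/(2\Omega)}
\]
has total variation $1$ and satisfies $\wh m_0(t)=\ii\Psi(t/\Omega)$. This is
the measure in the classical proof of Bernstein's inequality \cite{Bo}. Put
\[
Z=\int e^{-a\gamma^2/2}|m_0|(\dd\gamma),\qquad
m(\dd\gamma)=Z^{-1}e^{-a\gamma^2/2}m_0(\dd\gamma),\qquad d=\frac1{Z\Omega}.
\]
We have $Z\le1$. By dominated convergence, $Z\to1$ and
$\int\gamma^2\dd\nu\to0$ as $\Omega\to\infty$. With $\zeta$ standard normal,
\[
\wh m(t)=\ii Z^{-1}\,\E\Psi\big((t+\sqrt a\,\zeta)/\Omega\big).
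\]
Since $\Psi$ is $1$-Lipschitz, $|\int\gamma\,\dd m|=|\wh m'(0)|\le d$.

Let $G$ be the $\mathcal N(0,1-4a)$ density and let $\Delta=m*G+d\,G'$. The
Fourier transform of $\Delta$ is $(\wh m(t)-\ii dt)e^{-(1-4a)t^2/2}$. We have
$|\Psi(x)-x|\le2|x|\one_{\{|x|>1\}}$. So Fourier inversion gives
\[
\|\Delta\|_\infty\le C\,\E|\zeta'|\one_{\{|\zeta'|>\Omega\}}
\le Ce^{-(1-5a)\Omega^2/2},
\]
where $\zeta'$ is centred normal with variance $(1-4a)^{-1}+a\le(1-5a)^{-1}$.
Also $|\Delta(x)|\le Ce^{-ax^2/4}$, because $a\gamma^2+(x-\gamma)^2\ge ax^2/2$.
Multiplying these two bounds with exponents $1-a$ and $a$, we get
\[
|\Delta(x)|\le C\eta\,e^{-2|x|},\qquad\eta=e^{-(1-6a)\Omega^2/2}.
\]

Let $\mathbf p$ be the compound Poisson law with L\'evy measure $a\ell$. It is
the sum of an atom at zero and a density $\mathbf p_1$, which is a mixture of
translates of $e^{-|x|}$. Hence
$e^{-|y|}\le\mathbf p_1(x-y)/\mathbf p_1(x)\le e^{|y|}$. It follows that
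\[
\mathbf p_1(x)\ge e^{-|x|}/C,\qquad G*\mathbf p\ge\mathbf p_1/C,\qquad
|\Delta*\mathbf p|\le C\eta\,\mathbf p_1\le C\eta\,G*\mathbf p .
\]
Now $f_s=G*\mathbf p*R_s$, where $R_s$ is a translate of the compound Poisson
law with L\'evy measure $(a+q)\nu+sqm\ge0$. Differentiating the inversion
formula gives $\partial_sf_s=q\,\Delta*\mathbf p*R_s$. Thus
$|\partial_s\ln f_s|\le Cq\eta$ everywhere, and
$\mathrm{KL}(f_s,f_{s'})\le\|f_s/f_{s'}-1\|_\infty^2\le Cq^2\eta^2$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:up}}

All estimates are uniform in $S\in W_r^k$ and $Q\in\cQ_n^{\max}$. Note that
$\|S\|_\infty\le C$, $\|\ov S-S\|\le\sqrt r/p$ and $1\le v\le\sqrt n$. Put
$\varepsilon_n=n^{-1/2}\ln^2n$. Then $v\varepsilon_n^2=o(\mathbf r_n)$.

Write $X_j=\mu_j+W_j+\Gamma_j$, where $\mu_j=\ov S_j/\sqrt p$, the term $W_j$
comes from $\varrho_1w+\varrho_2L$, and $\Gamma_j$ comes from $\varrho_3z$.
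Thus $\Gamma_j=0$ if the $j$th cell contains no renewal epoch. The $W_j$ are
i.i.d., infinitely divisible, of variance at most $1$, and independent of
$(N,Y)$. The L\'evy--Khintchine formula and $1-\cos x\le x^2/2$ show that
$\psi=\E e^{\ii uW_1}$ satisfies $|\psi|\ge e^{-u^2/2}\ge n^{-1/4}$.

\smallskip\emph{Step 1: calibration.}
Let $\cG$ be generated by $(N,Y)$ and the observations of block $0$. Define
\[
\cE=\big\{N_n\le2n/\ct\big\}\cap
\big\{|\wh\psi-\E(\wh\psi\,|\,N,Y)|\le(n_0p)^{-1/2}\ln n\big\}\in\cG .
\]
By the Chernoff and Hoeffding inequalities,
$\PP(\cE^c)\le Ce^{-n/C}+4e^{-(\ln n)^2/4}$. The loss never exceeds
$(n+\sqrt r)^2$, so $\cE^c$ contributes $o(\mathbf r_n)$ to the risk. On $\cE$
we may ignore the final projection, which does not increase the loss.

Let $\mu=p^{-1/2}\int_0^1S$ and $x_j=u(\mu_j-\mu)=O(u/\sqrt p)$. The $x_j$ sum
to zero over each period. Therefore, on $\cE$,
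\[
\E(\wh\psi\,|\,N,Y)=\psi e^{\ii u\mu}
\Big(1+O\Big(\frac{u^2}p+\frac{N_n}{n_0p}\Big)\Big).
\]
Since $p\ge\sqrt n$ and $|\psi|\ge n^{-1/4}$, it follows that on $\cE$
\[
\psi/\wh\psi=e^{-\ii u\mu}(1+\kappa),\qquad|\kappa|\le C\varepsilon_n .
\]

\emph{Step 2: conditional variance.}
Given $\cG$, the $U_j$ of blocks $1$ and $2$ are independent, and on $\cE$
\[
\operatorname{Var}(U_j|\cG)\le\frac p{u^2}\,\frac{1-|\psi|^2}{|\wh\psi|^2}
\le|1+\kappa|^2\,pv .
\]
So $Z_s=F_s-\E(F_s|\cG)$ satisfies, on $\cE$ and for every $f\in\mathbf L_2[0,1]$,
\begin{equation}\label{var}
\E\big(|(Z_s,f)|^2\,\big|\,\cG\big)\le(1+o(1))\frac v{n_s}\|f\|^2 .
\end{equation}

\emph{Step 3: conditional bias.}
On $\cE$ we have
$\E(U_j|\cG)=u^{-1}\sqrt p\,\operatorname{Im}\big((1+\kappa)e^{\ii x_j+\ii u\Gamma_j}\big)$,
and
\[
\operatorname{Im}\big((1+\kappa)e^{\ii x_j}\big)
=x_j+\operatorname{Im}\kappa+O(|\kappa x_j|+|x_j|^3)=o(1).
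\]
A non-zero $\Gamma_j$ therefore changes this imaginary part by at most
$1+o(1)$. Consequently
\[
\E(F_s|\cG)=\mathrm{const}+\ov S+O(\varepsilon_n)+B_s,\qquad
|B_s|\le\frac{1+o(1)}{u\sqrt p}\,A_s .
\]
Here $A_s$ is the step function whose value on a cell is $p/n_s$ times the
number of epochs of block $s$ that fall into this cell modulo $1$.

Let $P$ be the projection onto the frequencies $0<|l|\le n^{2/5}$, and let
$\mathcal K$ be the Fej\'er kernel of order $[\sqrt n]$. Its Fourier
coefficients are $1-o(1)$ on these frequencies, and $\mathcal K\ge0$. Hence
\[
\|PB_s\|^2\le(1+o(1))\|\mathcal K*|B_s|\,\|^2
\le\frac{1+o(1)}{u^2p}\sum_{|l|\le\sqrt n}|\theta_l(A_s)|^2 .
\]
Now $n_s\theta_l(A_s)=\sum_if(T_i)$, where $f$ is the cell average of
$e^{-2\pi\ii lx}$ restricted to block $s$. Here $|f|\le1$ and
$\int f=n_s\one_{\{l=0\}}$. So Lemma~\ref{le:ren} gives
$\E|\theta_l(A_s)|^2=\ct^{-2}\one_{\{l=0\}}+O(n^{-1}\ln^2n)$. We conclude that
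\begin{equation}\label{dec}
PF_s=PS+PZ_s+B'_s,\qquad
\big(\E\|B'_s\|^2\one_\cE\big)^{1/2}\le(1+o(1))\mathbf b_n+C\varepsilon_n .
\end{equation}

\emph{Step 4: the constant term.}
For orthonormal $Y_i$, the Rademacher--Menshov inequality \cite{KS} states that
$\E\max_{j\le J}(Y_1+\dots+Y_j)^2\le CJ\ln^2(J+1)$. It gives
$\E z_n^2\one_\cE\le Cn\ln^2n$, whatever the dependence between $Y$ and $N$.
Hence $\E(y_n/n-\int_0^1S)^2\one_\cE\le C\varepsilon_n^2$.

\smallskip\emph{Step 5: a fixed filter.}
Let $S^0=S-\int_0^1S$ and $\alpha=(k,\omega)$. By \eqref{var}, on $\cE$,
\begin{equation}\label{lin}
\E\big(\|\Lambda_\alpha(S+Z_1)-S^0\|^2\,\big|\,\cG\big)
\le\frac r{(2\pi\omega)^{2k}}
+(1+o(1))\frac vn\,\frac{4k^2\omega}{(k+1)(2k+1)} .
\end{equation}
The right side equals $(1+o(1))\mathbf r_n$ when $\omega\sim\omega(v)$, where
\begin{equation}\label{omega}
\omega(v)^{2k+1}=\frac{(k+1)(2k+1)\,r\,n}{2k(2\pi)^{2k}\,v}.
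\end{equation}
Since $\omega(v)\to\infty$ and $\omega(v)=O(n^{1/3})$, the grid contains such a
point $\alpha_0$ for large $n$. The operator $\Lambda_\alpha=\Lambda_\alpha P$
is a contraction. So the first bound of the theorem follows from \eqref{dec},
\eqref{lin}, Step 4 and Minkowski's inequality.

\smallskip\emph{Step 6: selection.}
Put $f_\alpha=\Lambda_\alpha F_1$ and $d_\alpha=\|f_\alpha-PS-B'_2\|$. Let
$Z^*$ be the maximum of $|(Z_2,f_\alpha-f_{\alpha_0})|/\|f_\alpha-f_{\alpha_0}\|$
over $\mathcal A$, with $0/0=0$. Blocks $1$ and $2$ are independent given
$\cG$, so \eqref{var} gives
$\E(Z^*)^2\one_\cE\le Cv\,\#\mathcal A/n_2=o(\mathbf r_n)$.

The index $\wh\alpha$ also minimises $\|f_\alpha-PF_2\|$. Therefore
\[
d_{\wh\alpha}^2-d_{\alpha_0}^2\le2(Z_2,f_{\wh\alpha}-f_{\alpha_0})
\le2Z^*(d_{\wh\alpha}+d_{\alpha_0}),
\]
that is, $d_{\wh\alpha}\le d_{\alpha_0}+2Z^*$. Hence
\[
\|f_{\wh\alpha}-S^0\|\le\|f_{\alpha_0}-S^0\|+2\|B'_2\|+2Z^*+2\|PS-S^0\| .
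\]
Since $\|PS-S^0\|^2\le rn^{-4k/5}=o(\mathbf r_n)$, the second bound follows.
\qed

\subsection{Proof of Theorem \ref{th:main}}

\emph{Upper bounds.} We apply Theorem~\ref{th:up} and use the identity
$1/p=(D_n/n)^{2k/(2k+1)}$.

In case (i) take $u=\max(D_n^{1/4},1/\ln n)$. Then $v\to1$ and
$\mathbf b_n^2=o(\mathbf r_n)$. For bounded $D_n$ take $u=1$. In case (iii)
take $u^2=\ln D_n-3\ln\ln D_n$. This satisfies \eqref{urange} because
$D_n\le n/p\le\sqrt n$. Then $v\le D_n/\ln^3D_n$, so
$\mathbf r_n\le C/(p\ln^2D_n)$, while $\mathbf b_n^2\sim1/(\ct^2p\ln D_n)$.

\medskip\noindent\emph{Lower bound in (i).} The family $\cQ_n^{\min}$ contains
the law of $w$. For this noise, Pinsker's theorem \cite{Pi,Ts} states that the
minimax risk over $W_r^k$ is $(1+o(1))r_k^*n^{-2k/(2k+1)}$ when the whole path
is observed. The data \eqref{obs} are a function of the path.

\medskip\noindent\emph{Lower bound in (iii).} Fix a smooth function $\varphi$
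with compact support in $(0,1)$ such that $\int\varphi=0$, $|\varphi|\le1-a$ and
$\|\varphi\|^2\ge1-3a$. For $\sigma\in\{-1,1\}^M$ put
\begin{equation}\label{bumps}
h_\sigma=\sum_{i=1}^M\sigma_i\varphi_i,\qquad\varphi_i(x)=\varphi(Mx-i+1),
\quad0\le x\le1,
\end{equation}
and extend these functions periodically. Then $\|h_\sigma\|=\|\varphi\|\le1$
and $|\theta_l(h_\sigma)|\le2\pi|l|/M$. As $\sum|g_l|^2<\infty$, the sum in
\eqref{adm} tends to zero as $M\to\infty$, uniformly in $\sigma$. So all
$h_\sigma$ are admissible for large $M$.

Take $M=[p^{1/(2k)}]$ and $\Omega^2=(\ln D_n)/(1-7a)$. Let $m$ and $d$ be given
by Proposition~\ref{pr:drift}, and put $S_\sigma=-\delta h_\sigma$ as in
\eqref{delta}. Then
\[
\sum_{j=0}^k\|S_\sigma^{(j)}\|^2\le C\delta^2M^{2k}\le C\Omega^{-2}\to0,
\]
so $S_\sigma\in W_r^k$ for large $n$.

Let $\sigma$ and $\sigma'$ differ in the $i$th coordinate only. The laws
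$\wt\PP_{S_\sigma}^{h_\sigma}$ and $\wt\PP_{S_{\sigma'}}^{h_{\sigma'}}$ differ
in at most $3np/M$ factors. By Proposition~\ref{pr:drift}, their divergence is
at most
\[
\frac{Cn}{pM}\,e^{-(1-6a)\Omega^2}\le CD_n^{\,1-(1-6a)/(1-7a)}\to0 .
\]
By Proposition~\ref{pr:tv}, the total variation distance between
$\PP_{S_\sigma}^{h_\sigma}$ and $\PP_{S_{\sigma'}}^{h_{\sigma'}}$ is then
$o(1)$, uniformly in $\sigma$ and $i$.

On the interval $((i-1)/M,i/M)$ we have $S_{\sigma'}=-S_\sigma$. So the
integrals of $(\wh S-S_\sigma)^2$ and $(\wh S-S_{\sigma'})^2$ over this interval
sum to at least $2\delta^2\|\varphi\|^2/M$. Integrate this inequality against
the minimum of the two laws, average over $\sigma$ and sum over $i$. Since
$Q_{h_\sigma}\in\cQ_n^{\min}$, we obtain
\[
\mathbf R_n\ge(1-o(1))\,\delta^2\|\varphi\|^2
\ge(1-o(1))\frac{(1-3a)(1-7a)}{\ct^2p\ln D_n}.
\]
It remains to let $a\to0$.

\medskip\noindent\emph{Lower bound in (ii).} We start from Pinsker's prior and
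let the jumps cancel a fixed fraction of the signal in one frequency band.

Let $(\phi_j)$ be the real orthonormal trigonometric basis, with $\phi_j$ of
frequency $l_j=[j/2]$. Take $\omega=\omega(1)$ from \eqref{omega} and put
\[
J=\{j:a\omega\le l_j<\omega\},\quad
J'=\{j:\omega/4\le l_j\le\omega/2\},\quad
s_j^2=\frac{(\omega/l_j)^k-1}n .
\]
Comparison of sums with integrals gives
\begin{equation}\label{riemann}
\sum_{j\in J}(2\pi l_j)^{2k}s_j^2\le r+o(1),\qquad
\sum_{j\in J}\frac1{n+s_j^{-2}}\ge
(r_k^*-o(1))\,n^{-2k/(2k+1)}-\frac{2a\omega}n .
\end{equation}
Let $\zeta_j$ be i.i.d.\ with a smooth, even, compactly supported density, of
variance at most $1-a$ and Fisher information at most $1+2a$. A smooth
truncation of $\mathcal N(0,1-a)$ has these properties. Put
$\vartheta_j=s_j\zeta_j$ and $S=\sum_{j\in J}\vartheta_j\phi_j$. The terms of
the first sum in \eqref{riemann} are $O(1/\omega)$. So, by Chebyshev's
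inequality, $S\in W_r^k$ with probability tending to $1$.

To this signal we attach the noise $Q_h$ with
\[
m=\frac{\delta_1-\delta_{-1}}2,\qquad
h=-c\,\ct\Big(\tanh f-\int_0^1\tanh f\Big),\qquad
f=\sqrt p\sum_{j\in J'}\vartheta_j\phi_j .
\]
Since $\liminf D_n>0$, the sequence $p\omega/n$ is bounded. Hence $\E f^2(x)$
is bounded uniformly in $x$, $n$ and $a$. It follows that
$\E\cosh^{-2}f(x)\ge c_1$, where $c_1>0$ does not depend on $a$. By \eqref{adm}
we can fix $c\in(0,c_1/4]$, independent of $a$, for which $h$ is always
admissible.

We bound the Fisher information $\mathcal I_j$ for $\vartheta_j$ in the model
$\wt\PP_S^h$. Put $w_j=\phi_j\cosh^{-2}f-\int_0^1\phi_j\cosh^{-2}f$ for
$j\in J'$, and $w_j=0$ otherwise. Then $\|w_j\|\le1$. By \eqref{cf}, the
density in the $i$th cell is $G*R$ for a probability measure $R$, where $G$ is
the normal density of variance $\varrho_1^2=1-4a\in[1/2,1]$. Its derivative in
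$\vartheta_j$ is
\[
-p^{-1/2}\big(\ov{(\phi_j)}_i\,G'+c\,\ov{(w_j)}_i\;m*G\big)*R .
\]
By the Cauchy--Schwarz inequality, $\int(F*R)^2/(G*R)\le\int F^2/G$ for any $F$.
Moreover,
\[
\int\frac{G'^2}G=\varrho_1^{-2},\qquad
\int\frac{G'\,(m*G)}G=-\varrho_1^{-2},\qquad
\int\frac{(m*G)^2}G=\sinh(\varrho_1^{-2})\le4 .
\]
Summing over the cells, we find
\[
\mathcal I_j\le n\big(\varrho_1^{-2}-2c\varrho_1^{-2}(\ov{\phi_j},w_j)+4c^2\|w_j\|^2\big).
\]
For $j\in J'$ we have
$(\ov{\phi_j},w_j)=\int_0^1\phi_j^2\cosh^{-2}f+O(\omega/p)$, and $\omega/p\to0$.
So, with $c_2=cc_1/4$ and for large $n$,
\[
\E\,\mathcal I_j\le\frac{n\,(1-c_2\one_{\{j\in J'\}})}{1-4a}.
\]

The van Trees inequality \cite{GL} bounds the Bayes risk for $\vartheta_j$ from
below by the reciprocal of the sum of $\E\,\mathcal I_j$ and the prior
information. The latter is at most $s_j^{-2}/(1-4a)$, and $s_j^{-2}\le n$ on
$J'$. Thus, in the model $\wt\PP_S^h$, any estimators $\wh\vartheta_j$ satisfy
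\begin{equation}\label{vt}
\E\sum_{j\in J}(\wh\vartheta_j-\vartheta_j)^2
\ge(1-4a)\Big(\sum_{j\in J}\frac1{n+s_j^{-2}}+\frac{c_2\,\#J'}{4n}\Big).
\end{equation}

Given $\wh S$, let $\wh\vartheta_j$ be $(\wh S,\phi_j)$ truncated to the
smallest interval carrying the law of $\vartheta_j$. Then
$\sum_J(\wh\vartheta_j-\vartheta_j)^2$ is at most $\|\wh S-S\|^2$, and it is
also at most $C\omega/n$. By Proposition~\ref{pr:tv}, passing to $\PP_S^h$ and
discarding the event $S\notin W_r^k$ change its expectation by $o(\omega/n)$.
As $\#J'\sim\omega/2$, the bounds \eqref{riemann} and \eqref{vt} give
\[
\liminf n^{2k/(2k+1)}\mathbf R_n\ge(1-4a)\big(r_k^*+(c_2/8-2a)\,\omega_*\big),
\]
where $\omega_*=\omega n^{-1/(2k+1)}$ is a positive constant. For small $a$ the
right side exceeds $r_k^*$. \qed

\subsection{Proof of Theorem \ref{th:adapt}}

The family $\cQ_n^c$ contains white noise, which gives Pinsker's lower bound.
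For the upper bound, define $F$ in the same way as $F_s$, but from the
variables $p(y_{t_j}-y_{t_{j-1}})$ of all $n$ periods. By \eqref{white},
$F=\ov S+Z$, where $Z$ is centred and $\E|(Z,f)|^2\le\|f\|^2/n$. The
calculation \eqref{lin} with $v=1$ shows that $y_n/n+\Lambda_\alpha F$ attains
$r_k^*$ for $\alpha=(k,\omega(1))$.

For the second assertion, put $R=n^{-2k/(2k+1)}$ and $\Omega^2=(\ln n)/(1-6a)$.
Take $m$, $d$ and $\delta$ from Proposition~\ref{pr:drift} and \eqref{delta}.
By assumption $R=o(\delta^2)$. Define $t>0$ by
$t^2\delta^2\|\varphi\|^2=16AR$, so that $t\to0$. Use the functions
\eqref{bumps} with $M=[c_3n^{1/(2k+1)}]$. For a small $c_3=c_3(A)>0$ and large
$n$, all signals $S_\sigma=t\delta h_\sigma$ lie in $W_r^k$ and all functions
$th_\sigma$ are admissible.

\smallskip\emph{A centred noise.} For $c_4\in[0,1]$ consider the mixture
\[
Q^*=(1-c_4)\,Q_0+c_4\,2^{-M}\sum_\sigma Q_{th_\sigma}.
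\]
Its components differ only in the conditional law of the sizes given $N$, and
in each of them the sizes are i.i.d.\ with law $\nu$. So $Q^*\in\cQ_n^{\max}$,
and it has i.i.d.\ symmetric sizes. The mean of \eqref{marks} is linear in $h$,
so $Q^*$ is centred.

We check the variance bound in \eqref{white}. Under $Q_h$, by \eqref{KV},
\[
\int\gamma K(x,y,\gamma)\,\nu(\dd\gamma)
=\frac{h(y)}\ct\int\gamma\,m(\dd\gamma)+O(e^{-b(y-x)}).
\]
The first two factorial moment densities of $\Xi$ therefore give
\begin{align*}
\frac1p\,\E\Big(\sum_{T_i\le n}f(T_i)\gamma_i\Big)^2
&\le\delta^2\Big(\int_0^nfh\Big)^2+\frac Cp\int_0^nf^2\\
&\qquad+\frac Cp\iint_{0<x<y<n}|f(x)f(y)|\big(e^{-bx}+e^{-b(y-x)}\big)\dd x\,\dd y\\
&\le\delta^2\Big(\int_0^nfh\Big)^2+\frac{C\sqrt n}p\int_0^nf^2 .
\end{align*}
For $h=th_\sigma$, the average over $\sigma$ of the first term is
\[
t^2\delta^2\sum_{i=1}^M\Big(\int_0^nf\varphi_i\Big)^2\le\frac{16ARn}M\int_0^nf^2,
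\]
because the $\varphi_i$ have disjoint supports. The ratio $Rn/M$ is bounded,
and $\varrho_1^2+\varrho_2^2\le1-a$. So we can fix $c_4>0$ such that $Q^*$ and
$Q_0$ belong to $\cQ_n^c$ for large $n$.

\smallskip\emph{The risk at zero.} Let $h=th_\sigma$. By
Proposition~\ref{pr:drift}, the divergence between $\wt\PP_{-\delta h}^h$ and
$\wt\PP_0^0$ is at most $np\cdot Cp^{-2}n^{-1}\to0$. Apply
Proposition~\ref{pr:tv} and add the signal $S_\sigma=\delta h$ in both models.
It follows that $\PP_0^{th_\sigma}$ and $\PP_{S_\sigma}^0$ are at total
variation distance $o(1)$, uniformly in $\sigma$.

Suppose that $\cR_{Q_0}(\wh S,S_\sigma)\le AR$ for all $\sigma$. Since
$\|S_\sigma\|=4\sqrt{AR}$, Markov's inequality shows that the event
$\{\|\wh S\|\ge2\sqrt{AR}\}$ has $\PP_{S_\sigma}^0$-probability at least $3/4$.
For large $n$ its $\PP_0^{th_\sigma}$-probability is then at least $1/2$.
Hence $\cR_{Q^*}(\wh S,0)\ge2c_4AR$. The last assertion follows because
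$0\in W_r^{k+1}$. \qed

\subsection{Proof of Corollary \ref{co:one}}

Let $p\ge n^{1-o(1)}$ and $u=1/\ln n$. Then $v\to1$ and
$\mathbf b_n^2\le n^{-1+o(1)}=o(\mathbf r_n)$ for all $k$ and $r$, so
Theorem~\ref{th:up} gives the bound. Otherwise $p\le n^{1-\epsilon}$ along a
subsequence, for some $\epsilon>0$. Choose $k$ with $2k/(2k+1)>1-\epsilon$, and
apply Theorem~\ref{th:main}(ii) or Theorem~\ref{th:adapt} along this
subsequence. \qed

\appendix
\section{Appendix}

\subsection{The renewal density}

The exponential estimate below is classical (see \cite{St}). We include its
short proof under $\mathbf A_1)$.

\begin{lemma}\label{le:ren}
Under $\mathbf A_1)$ there are $b,C>0$ such that $g(t)\le Ce^{-2bt}$ and
$|\rho(t)-1/\ct|\le Ce^{-bt}$ for $t>0$. Moreover, uniformly over complex
functions $f$ supported in $[0,n]$ with $|f|\le1$,
\[
\E\Big|\sum_{i\ge1}f(T_i)\Big|^2=\frac1{\ct^2}\Big|\int f\Big|^2+O(n).
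\]
\end{lemma}

\begin{proof}
The function $\mathbf g(s)=\E e^{s\tau_1}$ is analytic in a half-plane
$\operatorname{Re}s<b_0$ with $b_0>0$. It is square integrable on vertical
lines, and it tends to zero at infinity uniformly in closed vertical strips.
The only zero of $1-\mathbf g$ with $\operatorname{Re}s\le0$ is $s=0$, and
$\mathbf g'(0)=\ct$. So for small $b>0$ there is no other zero with
$\operatorname{Re}s\le b$.

For $\operatorname{Re}s<0$ the transform of $\rho-g$ is
$\mathbf g^2/(1-\mathbf g)$. We invert it along $\operatorname{Re}s=-b$ and
move the line to $\operatorname{Re}s=b$. The pole at zero contributes $1/\ct$,
and the remaining integral is $O(e^{-bt})$.

The second moment equals
\[
\int|f|^2\rho+2\operatorname{Re}\iint_{x<y}f(x)f^*(y)\,\rho(x)\rho(y-x)\,\dd x\,\dd y,
\]
where $f^*$ is the complex conjugate. It remains to note that
$|\rho(x)\rho(y-x)-\ct^{-2}|\le C(e^{-bx}+e^{-b(y-x)})$.
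\end{proof}

\subsection{Poisson chaos}

The following standard facts can be found in \cite[Chapters 2, 12 and 18]{LP}.

\begin{lemma}\label{le:fock}
Let $\mathcal P$ be a Poisson process with finite intensity measure $\mathbf m$.
For symmetric square integrable kernels, its multiple Wiener--It\^o integrals
are centred and satisfy
$\E I_j(\psi)I_l(\psi')=\one_{\{j=l\}}\,j!\int\psi\psi'\,\dd\mathbf m^{\otimes j}$.
For measurable $f$ with values in $(-1,0]$,
\[
e^{-\int f\dd\mathbf m}\prod_{x\in\mathcal P}(1+f(x))
=1+\sum_{j\ge1}\frac{I_j(f^{\otimes j})}{j!}\qquad\text{in mean square}.
\]
The integrals of the products $\prod(1+f(x))$ determine a finite measure on
point configurations, and hence also a finite signed measure.
\end{lemma}

\end{document}
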